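# One-Sided Risk Estimator with Optimal Approximation Factor for Multi-Labeled Complementary Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In *multi-labeled complementary label learning* (MLCLL), a multi-label classifier is trained from one irrelevant label per instance. The unbiased risk estimator of Gao, Xu and Zhang assumes that, given this label, the relevant set is uniformly random. We determine what can be guaranteed without that assumption. The annotator may depend on the instance and on its labels in an unknown way, as long as its selection rates differ by at most a factor $\kappa$. For every bounded Lipschitz label-wise loss, we learn a classifier whose risk is at most $\alpha$ times the best risk in the class plus a Rademacher term, with an optimal factor $\alpha$. The original setting has $\alpha=1$, and there our complexity term is smaller by a factor of order $K$, the number of labels. For Hamming loss, $\alpha=(1+\sqrt\kappa)/(3-\sqrt\kappa)$ if $\kappa\le4$ and $\alpha=\kappa-1$ otherwise, and every stationary point of an explicit complementary loss yields this factor. If the annotator picks an irrelevant label uniformly and the data distribution is arbitrary, the optimal factor is exactly $K-2$ for $K\ge5$.

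## 1 Introduction

Multi-label learning (MLL) predicts which of $K$ labels are relevant to an instance. Its training data are expensive, since each example calls for $K$ decisions. An annotator looking at a street scene may need minutes to list everything in it, but can say at once that it contains no whale. MLCLL learns from one such *complementary label* per instance.

Gao *et al.* [2023] gave the first unbiased risk estimator and estimation error bound for MLCLL. They assume that, given the instance and its complementary label, the relevant set is a uniformly random nonempty subset of the other labels. This restricts the data as well as the annotator. Every instance must have about $(K-1)/2$ relevant labels on average, and no label can be relevant with probability much above $1/2$. In their benchmarks with 15 labels, the average number of relevant labels lies between 1.02 and 4.32.

Without the assumption, distributions with different optimal classifiers can produce identically distributed training data. We therefore look for the smallest $\alpha$ for which a learner can guarantee
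$$R(\hat{\boldsymbol f})\le\alpha\inf_{\boldsymbol f\in\mathcal F}R(\boldsymbol f)+o(1).$$
Our contributions are the following:

- We prove an estimation error bound under a much weaker assumption, which allows unknown instance-dependent annotators. It contains the original setting as a case with $\alpha=1$. Lower bounds match its factor and, for Hamming loss, its complexity term (Theorems 1 and 2).
- For Hamming loss, we compute the factor in closed form and attain it with an explicit loss function (Theorems 3 and 4).
- We characterize the optimal factor for every polyhedral annotator model and every criterion on label sets or rankings. We then evaluate it for the uniform annotator (Theorems 5 and 6).

Section 2 reviews earlier work. Section 3 develops the estimator, Section 4 gives the explicit loss, Section 5 treats other annotators and criteria, and Section 6 concludes. Proofs are in the appendices.

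## 2 Related Work

Complementary labels were introduced for multi-class learning by Ishida *et al.* [2017], and Ishida *et al.* [2019] obtained an unbiased estimator for arbitrary losses. With exactly one relevant label, the distribution of a uniform complementary label determines the class posterior. This fails when the number of relevant labels varies.

In MLCLL, Gao *et al.* [2024] estimate a transition matrix and prove consistency when it is invertible and describes the labels exactly. Gao *et al.* [2025] extend the uniform assumption to several complementary labels. Zhu *et al.* [2025] prove Bayes consistency of a ranking surrogate under uniform and biased generation models. The closest finite-sample result is that of Wang *et al.* [2026]. They drop the uniform assumption, but use class priors and require each irrelevant label to be selected at a rate that does not depend on the instance. An annotator who picks one irrelevant label uniformly already violates this requirement in general, because the rate depends on how many labels are irrelevant.

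Multiplicative guarantees are known in neighboring problems. Cohen *et al.* [2025] learn from one uniformly drawn positive label and bound the best factor for precision and recall between 1.05 and 5. Mansouri and Ben-David [2025] give a tight factor for binary positive-unlabeled learning with a constant selection rate and an unknown prior. Bousquet *et al.* [2019] obtain the optimal factor in density estimation through minimax duality and improper learning. None of these results covers the risk and annotators studied here.

Several of our tools are borrowed. Bounding an unknown selection rate is the idea of sensitivity models [Tan, 2006]. Acting on a forecast that no hypothesis can refute is the idea of omniprediction [Gopalan *et al.*, 2022; Okoroafor *et al.*, 2025]. Our forecaster combines the minimax proof of calibration [Hart, 2022] with sequential symmetrization [Rakhlin *et al.*, 2015]. The passage from leave-one-out bounds to high-probability bounds follows Aden-Ali *et al.* [2023] and Dughmi *et al.* [2025].

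## 3 The Proposed Approach

We fix notation (Sec. 3.1), describe what complementary labels reveal about the true ones (Sec. 3.2), and then give the estimator and its error bound (Sec. 3.3).

### 3.1 Preliminaries

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge3$. An instance $\boldsymbol x$ has a nonempty relevant set $Y\subset\mathcal Y$ and a complementary label $\bar y\notin Y$. The learner sees $n$ independent copies of $(\boldsymbol x,\bar y)$. The risk of $\boldsymbol f:\mathcal X\to[0,1]^K$ is
$$R(\boldsymbol f)=\mathbb E\Big[\sum_{j\in Y}\ell(f_j(\boldsymbol x))+\sum_{j\notin Y}\bar\ell(f_j(\boldsymbol x))\Big].$$
Here $\ell,\bar\ell:[0,1]\to[0,B]$ are $\beta^+$- and $\beta^-$-Lipschitz, and $\beta=\beta^++\beta^-$. The *mean absolute error* (MAE) has $\ell(z)=1-z$ and $\bar\ell(z)=z$. It equals the unnormalized Hamming loss when label $j$ is predicted with probability $f_j(\boldsymbol x)$.

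The learned classifier may lie outside the hypothesis class $\mathcal F$. It may also be randomized, in which case its risk averages over its randomness. For convex losses, replacing it by its mean does not increase the risk.

Let $\mathcal G_j=\{f_j:\boldsymbol f\in\mathcal F\}$ and $\mathfrak R_m(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_{i\le m}\sigma_ig(\boldsymbol x_i)$, with independent uniform signs $\sigma_i$. Suprema are assumed measurable. Under their assumptions, Gao *et al.* [2023, Theorem 3] bound the excess risk by
$$O\Big(K\beta\sum_{j=1}^K\mathfrak R_n(\mathcal G_j)+M\sqrt{\log(2/\delta)/n}\Big),\tag{1}$$
where $M\le KB$ bounds the loss of one example.

We call a factor $a\ge1$ *attainable* if, for every finite $\mathcal F$, some learner satisfies $\mathbb ER(\hat{\boldsymbol f})\le a\min_{\mathcal F}R+o(1)$ on all admissible distributions.

### 3.2 Bounding the Distribution

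Write $p_j(\boldsymbol x)=\Pr(j\notin Y\mid\boldsymbol x)$ and $q_j(\boldsymbol x)=\Pr(\bar y=j\mid\boldsymbol x)$.

**Assumption 1.** *Bounded Selection Assumption: there are known constants $b\in[0,1)$, $\lambda\in(0,1]$ and $\kappa\ge1$ such that, with $\pi_j=(p_j-b)/(1-b)$,*
$$\lambda\pi_j(\boldsymbol x)\le q_j(\boldsymbol x)\le\kappa\lambda\pi_j(\boldsymbol x)\qquad\text{for all }\boldsymbol x\text{ and }j.$$

**Lemma 1.** *Assumption 1 holds in each of the following cases.*

*(a) The assumptions of Gao et al. [2023] hold. Then $\kappa=\lambda=1$ and $b=\frac{2^{K-2}-1}{2^{K-1}-1}$.*

*(b) $\Pr(\bar y=j\mid\boldsymbol x,Y)\in[\lambda,\kappa\lambda]$ for all $j\notin Y$. Then $b=0$.*

*(c) The annotator is uniform, meaning that $\bar y$ is uniform on $\mathcal Y\setminus Y$, and $|Y|\le s$. Then $b=0$, $\lambda=\frac1{K-1}$ and $\kappa=\frac{K-1}{K-s}$.*

The proof is in Appendix A. Case (c) with $s=K-1$ places no restriction on the data.

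Put $u_j=q_j/\lambda$. Assumption 1 says that $(\pi_j,u_j)$ lies in the triangle
$$T=\{(\pi,u):0\le\pi\le1,\ \pi\le u\le\kappa\pi\},$$
whose vertices are $(0,0)$, $(1,1)$ and $(1,\kappa)$. With $p=b+(1-b)\pi$, define
$$L(z,\pi)=(1-p)\ell(z)+p\bar\ell(z),\qquad L^*(\pi)=\min_zL(z,\pi),$$
so that $R(\boldsymbol f)=\mathbb E\sum_jL(f_j(\boldsymbol x),\pi_j(\boldsymbol x))$. For a distribution $\tau$ on $[0,1]$, let $L(\tau,\pi)=\mathbb E_{z\sim\tau}L(z,\pi)$.

**Definition 1.** *The factor $\alpha$ is the least $a\ge1$ such that for every $v\in[0,1]$ some distribution $\tau_v$ satisfies $L(\tau_v,\pi)\le aL^*(\pi)$ for all $\pi\in[v/\kappa,v]$.*

In particular, $\alpha=1$ when $\kappa=1$. A learner that knew $u_j(\boldsymbol x)$ could attain $\alpha$ by predicting from $\tau_{\min(1,u_j(\boldsymbol x))}$. The difficulty is that $u_j$ is an arbitrary function unrelated to $\mathcal F$, so it cannot be estimated at any uniform rate.

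### 3.3 One-Sided Risk Estimator

We bound the unobservable difference $R(\hat{\boldsymbol f})-\alpha R(\boldsymbol f)$ from above by a quantity that is affine in $q_j$.

**Lemma 2.** *The factor $\alpha$ is finite. For $H=2\alpha B$ and $\rho=\alpha\beta$, there are functions $\psi_v:[0,1]\to[-H,H]$, $v\in[0,1]$, and a $\rho$-Lipschitz function $\phi:[0,1]\to[-H,H]$ such that*

*(i) $L(\tau_v,\pi)-\alpha L(z,\pi)\le\psi_v(z)(u-v)$ for all $v,z\in[0,1]$ and $(\pi,u)\in T$;*

*(ii) $\psi_1\le0$;*

*(iii) $|\psi_v(z)-\psi_v(z')|\le|\phi(z)-\phi(z')|$ for all $v,z,z'$.*

The proof is in Appendix A. For a *forecast* $\boldsymbol v\in[0,1]^K$, define the one-sided estimator
$$\Psi(\boldsymbol v,\boldsymbol z,\bar y)=\sum_{j=1}^K\psi_{v_j}(z_j)\Big(\frac{\mathbb 1\{\bar y=j\}}\lambda-v_j\Big).$$
If $\hat f_j(\boldsymbol x)$ is drawn from $\tau_{v_j(\boldsymbol x)}$, then (i) gives, for every $\boldsymbol f$,
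$$R(\hat{\boldsymbol f})-\alpha R(\boldsymbol f)\le\mathbb E\,\Psi(\boldsymbol v(\boldsymbol x),\boldsymbol f(\boldsymbol x),\bar y).\tag{2}$$
The right side involves only complementary data. The forecast need not be accurate. It only has to make this expectation small for $\boldsymbol f\in\mathcal F$.

**Estimation Error Bound.** Such a forecast can be learned at a cost that depends only on $\mathcal F$.

**Theorem 1.** *Suppose Assumption 1 holds, $n\ge1/\lambda$, and $H,\rho$ are constants for which the conclusions of Lemma 2 hold. For every $\mathcal F$ there is a learner such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R(\hat{\boldsymbol f})\le\alpha\inf_{\boldsymbol f\in\mathcal F}R(\boldsymbol f)+6\rho\sum_{j=1}^K\mathfrak R_{\lceil\lambda n\rceil}(\mathcal G_j)+10H\Big(K+\frac1\lambda\Big)\sqrt{\frac{\log(3/\delta)}n}.$$

The proof is in Appendix B. In case (a) of Lemma 1, the excess risk is at most
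$$6\beta\sum_j\mathfrak R_n(\mathcal G_j)+O\big(KB\sqrt{\log(3/\delta)/n}\big),$$
which removes the leading $K$ from (1). That saving alone also follows from label-wise contraction. The substance of the theorem is the case $\kappa>1$, where the risk is not identifiable.

**Optimality.** The next result, proved in Appendix C, concerns the factor and the effective sample size $\lambda n$.

**Theorem 2.** *Let $b=0$.*

*(a) Normalize the losses so that $\min\ell=\min\bar\ell=0$. Let $\kappa>1$, $\lambda(1+\kappa)\le1-1/\kappa$ and $K\ge\lceil1/(\kappa\lambda)\rceil+2$. No factor below $\alpha$ is attainable, even for the annotators of Lemma 1(b) and a class of two constant classifiers.*

*(b) Take MAE, an even $K$, $\lambda=2/K$, any $\kappa\ge1$ and an integer $1\le d\le\lambda n$. There are a class $\mathcal F$ and a law of $\boldsymbol x$ such that every learner, on some distribution satisfying Assumption 1 with $\min_{\mathcal F}R=0$, has*
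$$\mathbb ER(\hat{\boldsymbol f})\ge\frac{Kd}{8\lambda n}\ge\frac14\sqrt{\frac m{\lambda n}}\sum_{j=1}^K\mathfrak R_m(\mathcal G_j)\qquad\text{for all }m\ge1.$$

## 4 An Explicit Complementary Loss

The learner of Theorem 1 solves a large game. For MAE with $b=0$, which we assume throughout this section, a first-order method suffices. Define
$$r=\min(\sqrt\kappa,2),\qquad\gamma=\frac{1+r}{3-r}\in[1,3],\qquad\alpha_\kappa=\begin{cases}\dfrac{1+\sqrt\kappa}{3-\sqrt\kappa},&\kappa\le4,\\[2mm]\kappa-1,&\kappa\ge4,\end{cases}$$
and
$$A(w)=\min(\gamma,1/w),\qquad t(w)=\min(1,\gamma w),\qquad c(t)=\frac{4r-2-2(r-1)(3-r)t}{r^2}.$$
We work with the irrelevance score $w=1-z$, whose loss is $\Lambda(w,p)=(1-p)w+p(1-w)$.

**Lemma 3.** *For all $w,w'\in[0,1]$ and $(p,u)\in T$,*
$$\Lambda(t(w),p)-\alpha_\kappa\Lambda(w',p)\le(w-w')A(w)\big(1-c(t(w))u\big).\tag{3}$$

**Theorem 3.** *For MAE, $\alpha=\alpha_\kappa$. Moreover, Theorem 1 holds with $H=\rho=6$ for every $\kappa$.*

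Both are proved in Appendix D. The additive terms are thus free of $\kappa$. By Theorem 2(b), the complexity term cannot be improved in general by more than an absolute constant.

The right side of (3) is, up to sign, a directional derivative. Integrating it gives the complementary loss
$$\bar{\mathcal L}(\boldsymbol h(\boldsymbol x),\bar y)=\sum_{j=1}^K\int_0^{1-h_j(\boldsymbol x)}A(w)\,dw-\frac1\lambda\int_0^{1-h_{\bar y}(\boldsymbol x)}A(w)c(t(w))\,dw.$$
For $\kappa=1$, it is an unbiased estimator of $R(\boldsymbol h)$ up to an additive constant. For $\kappa\ge4$, it does not depend on $\kappa$.

Let $\bar R_n$ be the average of $\bar{\mathcal L}$ over the sample. Call $\boldsymbol h\in\operatorname{conv}\mathcal F$ *$\varepsilon$-stationary* if the derivative of $\bar R_n$ at $\boldsymbol h$ in the direction $\boldsymbol f-\boldsymbol h$ is at least $-\varepsilon$ for all $\boldsymbol f\in\mathcal F$.

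> **Algorithm 1** MLCLL with the loss $\bar{\mathcal L}$
>
> **Input:** the training data, $\lambda$, $\kappa$, and a tolerance $\varepsilon$.
> 1. Find an $\varepsilon$-stationary point $\boldsymbol h\in\operatorname{conv}\mathcal F$ of $\bar R_n$.
> 2. Output $\hat f_j(\boldsymbol x)=1-t(1-h_j(\boldsymbol x))$ for $j=1,\dots,K$.

**Theorem 4.** *Let $\bar{\mathcal G}=\{(\boldsymbol x,\bar y)\mapsto f_{\bar y}(\boldsymbol x):\boldsymbol f\in\mathcal F\}$. Under Assumption 1, with probability at least $1-\delta$, every possible output of Algorithm 1 satisfies*
$$R(\hat{\boldsymbol f})\le\alpha_\kappa\inf_{\mathcal F}R+\varepsilon+54\sum_{j=1}^K\mathfrak R_n(\mathcal G_j)+\frac{108}\lambda\mathfrak R_n(\bar{\mathcal G})+9\Big(K+\frac1\lambda\Big)\sqrt{\frac{\log(1/\delta)}n}.$$

The proof is in Appendix E. Although $\bar R_n$ need not be convex, no global minimizer is required. Its range and its curvature along segments are $O(K+1/\lambda)$. The Frank–Wolfe method therefore completes step 1 with $O((K+1/\lambda)^2/\varepsilon^2)$ minimizations over $\mathcal F$ of a linear function of the outputs [Lacoste-Julien, 2016].

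## 5 Other Annotators and Criteria

Assumption 1 treats labels separately, whereas the uniform annotator also couples them. Criteria such as ranking loss, one error and coverage do not decompose over labels either. The same method covers both situations.

Let $\mathcal A$ be a finite set of predictions, such as label sets or rankings, and let $\mathcal L(z,Y)\ge0$ be any loss for $z\in\mathcal A$. Suppose that the law of $(Y,\bar y)$ given $\boldsymbol x$ always lies in a known polytope $\mathcal C$. For $P\in\mathcal C$, write $\boldsymbol q_P$ for its $\bar y$-marginal and $\mathcal L(z,P)$ for the expected loss.

Let $\alpha(\mathcal C)\in[1,\infty]$ be the least $a\ge1$ such that for every $\boldsymbol q$ some distribution $\tau$ on $\mathcal A$ satisfies
$$\mathcal L(\tau,P)\le a\min_z\mathcal L(z,P)\quad\text{for all }P\in\mathcal C\text{ with }\boldsymbol q_P=\boldsymbol q.$$
For a class $\mathcal F$ of maps $\mathcal X\to\mathcal A$, let $\Pi_{\mathcal F}(n)$ be the largest number of its restrictions to $n$ points.

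**Theorem 5.** *No factor below $\alpha(\mathcal C)$ is attainable. If $\alpha(\mathcal C)<\infty$, there is a constant $C$, depending only on $\mathcal C$ and $\mathcal L$, such that for every $\mathcal F$ some learner satisfies, with probability at least $1-\delta$,*
$$R(\hat{\boldsymbol f})\le\alpha(\mathcal C)\inf_{\mathcal F}R+C\sqrt{\log(2\Pi_{\mathcal F}(n)/\delta)/n}.$$

The uniform annotator with $1\le|Y|\le s$ gives a polytope with one vertex for each such $Y$. Let $\alpha_{K,s}$ be its optimal factor for Hamming loss.

**Theorem 6.** *Let $2\le s\le K-1$ and $\kappa=(K-1)/(K-s)$. Then*
$$\frac{1+\alpha_\kappa}2\le\alpha_{K,s}\le\alpha_\kappa,$$
*and $\alpha_{K,s}=\alpha_\kappa=\frac{s-1}{K-s}$ if $\kappa\ge4$. In particular, $\alpha_{K,K-1}=K-2$ for $K\ge5$.*

Both theorems are proved in Appendix F. Sparse label sets cost little: for $K=100$ and $s=5$, Algorithm 1 has a factor below $1.022$.

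By comparison, the estimator of Gao *et al.* [2023] can lose an exponential factor under the uniform annotator, even for $s=1$, where our factor is 1. In the expectation of their MAE loss, the coefficient of $f_j$ is $1-\frac{2^{K-1}}{2^{K-1}-1}(1-q_j)$. Its minimizer thus has $f_j=0$ whenever $q_j>2^{1-K}$. For $K\ge4$, take a single instance with $Y=\{2\}$ with probability $\epsilon=K2^{1-K}$, and $Y=\{1\}$ otherwise. Then $q_1=\epsilon/(K-1)>2^{1-K}$, so that minimizer has risk at least 1. The Bayes risk is $2\epsilon$, and the ratio is at least $2^{K-2}/K$.

## 6 Conclusion

We extended the estimation error bound for MLCLL to unknown annotators with bounded selection rates and determined the optimal approximation factor. Some questions remain. The learners of Theorems 1 and 5 are not computationally efficient, and the constant in Theorem 5 is not explicit. For the uniform annotator with $\kappa<4$, Theorem 5 characterizes the optimal factor, but our closed form determines $\alpha_{K,s}-1$ only within a factor of two.

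## A The Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* In (a), given $\boldsymbol x$ and $\bar y\ne j$, the set $Y$ is uniform on $2^{K-1}-1$ sets, of which $2^{K-2}-1$ omit $j$. Hence $p_j=q_j+b(1-q_j)$, that is, $\pi_j=q_j$. For (b), use $q_j=\mathbb E[\mathbb 1\{j\notin Y\}\Pr(\bar y=j\mid\boldsymbol x,Y)\mid\boldsymbol x]$. Case (c) is case (b) with rate $1/(K-|Y|)$. □

*Proof of Lemma 2.* If $L^*(1/2)=0$, one prediction has zero loss for every $\pi$, so $\alpha=1$. Otherwise, concavity and nonnegativity of $L^*$ give
$$L^*(\pi)\ge2\min(\pi,1-\pi)L^*(1/2),\qquad L^*(\pi)\ge(1-\pi)L^*(0)+\pi L^*(1).$$
Let $\pi\in[v/\kappa,v]$. For $v\le1/2$, a minimizer of $L(\cdot,0)$ has loss at most $L^*(\pi)+B\pi$. For $v>1/2$, a minimizer of $L(\cdot,1)$ has loss at most $L^*(\pi)+B(1-\pi)$. In both cases the excess is at most $2\kappa B\min(\pi,1-\pi)$, so $\alpha\le1+\kappa B/L^*(1/2)$. The least value in Definition 1 exists because the pairs $(L(\tau,0),L(\tau,1))$ form a compact set.

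Fix $v$ and $z$. The function $G(\pi)=L(\tau_v,\pi)-\alpha L(z,\pi)$ is affine, and it is nonpositive on $[v/\kappa,v]$. Its slope is
$$D=(1-b)\mathbb E_{\tau_v}[\bar\ell-\ell]-\phi(z),\qquad\text{where }\phi=\alpha(1-b)(\bar\ell-\ell).$$
Define
$$\psi_v(z)=\mathbb 1\{v<1\}\max(D,0)+\min(D,0)/\kappa.$$
Properties (ii) and (iii) and the bounds on $\psi_v$ and $\phi$ are immediate. For (i), let $(\pi,u)\in T$.

- If $D<0$, then $G(\pi)\le D(\pi-v/\kappa)\le D(u-v)/\kappa$, since $\pi\ge u/\kappa$.
- If $D\ge0$ and $v<1$, then $G(\pi)\le D(\pi-v)\le D(u-v)$, since $\pi\le u$.
- If $D\ge0$ and $v=1$, then $G(\pi)\le G(1)\le0$. □

## B The Proof of Theorem 1

Let $\theta=\min(1,2\lambda)$, and let $\zeta_i$ be independent Bernoulli$(\theta)$ variables. For fixed $\boldsymbol x_1,\dots,\boldsymbol x_m$, put
$$W_m=\frac1\lambda\sum_{j=1}^K\mathbb E_{\sigma,\zeta}\sup_{g\in\mathcal G_j}\sum_{i=1}^m\sigma_i\zeta_i\phi(g(\boldsymbol x_i)).$$
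A *forecaster* knows all $m$ instances. It maps each label history $\bar y_{<i}$ to a finitely supported distribution of $\boldsymbol v_i\in[0,1]^K$.

**Lemma 4.** *For every $\epsilon>0$, some forecaster satisfies, for all label sequences and all $\boldsymbol f\in\mathcal F$,*
$$\sum_{i=1}^m\mathbb E_{\boldsymbol v_i}\Psi(\boldsymbol v_i,\boldsymbol f(\boldsymbol x_i),\bar y_i)\le W_m+\epsilon.$$

*Proof.* Forecasters form a convex set. For each of the finitely many label sequences, the supremum over $\boldsymbol f$ of the left side is a bounded convex function of the forecaster. By the minimax theorem, it suffices to fix a distribution $\mu$ on label sequences and find a forecaster whose $\mu$-expected supremum is at most $W_m$.

Let $\xi_{ij}=\mathbb 1\{\bar y_i=j\}$, and use $v_{ij}=\min\{1,\mathbb E_\mu[\xi_{ij}\mid\bar y_{<i}]/\lambda\}$. The expected supremum is at most
$$\frac1\lambda\sum_j\mathbb E_\mu\sup_{g\in\mathcal G_j}\sum_i\psi_{v_{ij}}(g(\boldsymbol x_i))(\xi_{ij}-\lambda v_{ij}).\tag{4}$$
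We claim that for every bounded $U:\mathcal G_j\to\mathbb R$, every $\xi\sim\text{Bernoulli}(\nu)$ and $v=\min(1,\nu/\lambda)$,
$$\mathbb E\sup_g\big[U(g)+\psi_v(g(\boldsymbol x))(\xi-\lambda v)\big]\le\mathbb E\sup_g\big[U(g)+\sigma\zeta\phi(g(\boldsymbol x))\big].\tag{5}$$

If $\nu>\lambda$, then $v=1$. By (ii), replacing $\xi$ with a pointwise smaller Bernoulli$(\lambda)$ variable can only increase the left side. We may therefore assume $\nu=\lambda v\le\lambda$.

By Jensen's inequality, the left side does not decrease when $\xi-\nu$ is replaced with $\xi-\xi'$ for an independent copy $\xi'$. This difference is a uniform sign with probability $2\nu(1-\nu)\le\theta$, and zero otherwise. By (iii),
$$\begin{aligned}\mathbb E_\sigma\sup_g[U(g)+\sigma\psi_v(g(\boldsymbol x))]&\le\tfrac12\sup_{g,g'}\big[U(g)+U(g')+|\phi(g(\boldsymbol x))-\phi(g'(\boldsymbol x))|\big]\\&=\mathbb E_\sigma\sup_g[U(g)+\sigma\phi(g(\boldsymbol x))].\end{aligned}$$
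The last quantity is at least $\sup U$, so raising the probability of a nonzero sign to $\theta$ can only increase the expectation. This proves (5).

Apply (5) to each summand of (4) for $i=m,m-1,\dots,1$. At step $i$, condition on $\bar y_{<i}$ and on $(\sigma_l,\zeta_l)_{l>i}$. The later terms have already been replaced, so no other term depends on $\bar y_i$. The final bound is $W_m$. □

The forecaster can be chosen measurably in the instances. Indeed, rounding the values of $\mathcal F$ on them to a fine grid changes both sides arbitrarily little and leaves finitely many cases.

**The learner.** Take $\epsilon=H/20$. Given $m-1$ examples and a test instance, order the $m$ instances uniformly at random and run the forecaster up to the position of the test instance. This uses only training labels. From the resulting forecast $\boldsymbol v$, draw coordinate $j$ of the prediction from $\tau_{v_j}$.

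Let $\hat{\boldsymbol f}_m$ be this classifier trained on the first $m-1$ examples. The output $\hat{\boldsymbol f}$ is the uniform mixture of the $\hat{\boldsymbol f}_m$ over $I=\{\lfloor n/2\rfloor+1,\dots,n\}$.

**Concentration.** Put $C_0=H(K+1/\lambda)$ and $\Delta=C_0\sqrt{\log(3/\delta)/n}$. Fix $\boldsymbol f\in\mathcal F$ with $\alpha R(\boldsymbol f)\le\alpha\inf_{\mathcal F}R+\Delta/10$. Let
$$X_m=\mathbb E_{\boldsymbol v}\Psi(\boldsymbol v,\boldsymbol f(\boldsymbol x_m),\bar y_m),$$
where $\boldsymbol v$ is the forecast of $\hat{\boldsymbol f}_m$ at $\boldsymbol x_m$. Then $|X_m|\le C_0$.

By (2), the mean of $X_m$ given the first $m-1$ examples is at least $R(\hat{\boldsymbol f}_m)-\alpha R(\boldsymbol f)$. Since $|I|\ge n/2$, the Azuma–Hoeffding inequality gives, with probability at least $1-\delta/3$,
$$R(\hat{\boldsymbol f})-\alpha R(\boldsymbol f)\le\frac1{|I|}\sum_{m\in I}X_m+2\Delta.\tag{6}$$

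Let $\mathcal B_m$ be generated by the multiset of the first $m$ examples and by the later examples in order. Then $\mathcal B_m\subseteq\mathcal B_{m-1}$. The variable $X_m$ is $\mathcal B_{m-1}$-measurable, because $\hat{\boldsymbol f}_m$ is symmetric in its training examples. Given $\mathcal B_m$, the $m$-th example is uniform in the multiset. Averaging Lemma 4 over all orders therefore gives $\mathbb E[X_m\mid\mathcal B_m]\le(W_m+\epsilon)/m$. The Azuma–Hoeffding inequality in decreasing order of $m$ gives, with probability at least $1-\delta/3$,
$$\frac1{|I|}\sum_{m\in I}X_m\le\frac1{|I|}\sum_{m\in I}\frac{W_m}m+\frac\Delta{10}+2\Delta.\tag{7}$$

Changing one instance changes $W_m/m$ by at most $2HK\theta/(\lambda m)\le8HK/n$. McDiarmid's inequality gives, with probability at least $1-\delta/3$,
$$\frac1{|I|}\sum_{m\in I}\frac{W_m}m\le\max_{m\in I}\frac{\mathbb EW_m}m+4\sqrt2\,\Delta.\tag{8}$$

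**The complexity term.** Let $k=\lceil\lambda n\rceil$, so $k\le2\lambda n\le4\lambda m$ for $m\in I$. The quantity $N\mathfrak R_N$ is nondecreasing in $N$ by Jensen's inequality. The quantity $\mathfrak R_N$ is nonincreasing, by averaging over leave-one-out subsamples. Hence $N\mathfrak R_N\le(N+k)\mathfrak R_k$ for every $N$. Conditioning on $N=\sum_i\zeta_i$ and applying scalar contraction to $\phi$ gives
$$\mathbb EW_m\le\frac\rho\lambda(2\lambda m+k)\sum_j\mathfrak R_k(\mathcal G_j)\le6\rho m\sum_j\mathfrak R_k(\mathcal G_j).$$
Combining this with (6)–(8) proves the theorem, since $4+4\sqrt2+0.2<10$. □

## C The Proof of Theorem 2

*(a)* Let $1\le a<\alpha$. The function $L(\tau,\pi)-aL^*(\pi)$ is convex in $\pi$. By Definition 1 and compactness, some $v\in(0,1]$ has
$$\epsilon:=\min_\tau\max_{\pi\in\{v/\kappa,v\}}[L(\tau,\pi)-aL^*(\pi)]>0.$$
For each of these two values of $\pi$, define a distribution on a single instance. Label 1 is irrelevant with probability $\pi$. Another $N=\lceil1/(\kappa\lambda)\rceil$ labels are always irrelevant, and the rest are always relevant.

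When label 1 is irrelevant, the annotator selects it with probability $\lambda v/\pi\in\{\lambda,\kappa\lambda\}$. All remaining probability is spread evenly over the $N$ always-irrelevant labels. Their rates lie in $[(1-\kappa\lambda)/N,1/N]$. This interval is contained in $[\lambda,\kappa\lambda]$, because $N\lambda\le1/\kappa+\lambda\le1-\kappa\lambda$.

Both distributions have $q_1=\lambda v$, and hence the same law of $\bar y$. The learner's prediction for label 1 therefore has the same law $\tau$ under both. Let $\mathcal F$ consist of their Bayes classifiers, so that $\min_{\mathcal F}R=L^*(\pi)$. For every $n$, one of the two distributions has $\mathbb ER(\hat{\boldsymbol f})\ge L(\tau,\pi)\ge a\min_{\mathcal F}R+\epsilon$.

*(b)* Split the labels into $K/2$ pairs. Take $d$ instances of mass $1/(\lambda n)$ each, and put the remaining mass on one further instance. Let $\mathcal F$ contain all binary classifiers that select one label from each pair, with a fixed selection at the further instance. Draw the target uniformly from $\mathcal F$ and use the uniform annotator, whose rate is exactly $\lambda$.

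Fix one of the $d$ instances and one pair. An example reveals this combination with probability $1/n$, whatever the target. It thus stays unseen with probability $(1-1/n)^n\ge1/4$, and then the expected loss on the pair is 1. Summing gives an average risk of at least $\frac d{\lambda n}\cdot\frac K2\cdot\frac14$, so some target has at least this risk.

In a sample of size $m$, the sum $S$ of the signs at one of the $d$ instances satisfies $\mathbb E\max(S,0)\le\frac12\sqrt{m/(\lambda n)}$. Thus $\mathfrak R_m(\mathcal G_j)\le d/(2\sqrt{\lambda nm})$, which gives the second inequality. □

## D The Proofs of Lemma 3 and Theorem 3

*Proof of Lemma 3.* The function $c$ is nonincreasing, with $c(0)=2-2(r-1)^2/r^2$ and $c(1)=1+(2-r)^2/r^2$. Hence $1\le c\le2$ on $[0,1]$.

For $t\in[0,1]$ put $\omega=(3-r)t-1$. Then
$$c(t)=\frac2r-\frac{2(r-1)\omega}{r^2},\qquad\gamma-t=\frac{r-\omega}{3-r},\qquad1-t=\frac{2-r-\omega}{3-r}.$$
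Expanding gives
$$(\gamma-t)(c(t)-1)-(1-t)=\frac{2(r-1)\omega^2}{r^2(3-r)}\ge0,\tag{9}$$
$$\gamma-1+2t-r^2t\,c(t)=\frac{2(r-1)\omega^2}{3-r}\ge0.\tag{10}$$

Write $t=t(w)$, $A=A(w)$ and $c=c(t)$, so that $(w-w')A=t-Aw'$. Both sides of (3) are affine in $w'$ and affine in $(p,u)$. It suffices to check $w'\in\{0,1\}$ at the vertices of $T$.

- At $(0,0)$, the claim is $t-\alpha_\kappa w'\le t-Aw'$. It holds because $A\le\gamma\le\alpha_\kappa$.
- At $(1,u)$ with $w'=1$, the claim is $1-t\le(A-t)(cu-1)$. If $t=1$, it follows from $A,c,u\ge1$. If $t<1$, then $A=\gamma$, and it follows from (9) and $u\ge1$.
- At $(1,u)$ with $w'=0$, the claim is $utc\le\alpha_\kappa-1+2t$, and $u=\kappa$ is the worst case. For $\kappa\le4$ this is (10). For $\kappa>4$ we have $tc=t(3-t)/2\le1$, so (10) gives $\kappa tc\le4tc+\kappa-4\le\kappa-2+2t$. □

*Proof of Theorem 3.* For $v\in[0,1]$, set $w_v=1$ if $vc(1)\ge1$. Otherwise set $w_v=0$ if $vc(0)\le1$. In the remaining case, choose $w_v$ by continuity so that $vc(t(w_v))=1$. In all three cases,
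$$(w_v-w')\big(1-vc(t(w_v))\big)\le0\qquad\text{for all }w'\in[0,1].$$
Let $\tau_v$ be the point mass at $1-t(w_v)$, and put
$$\psi_v(z)=(1-z-w_v)A(w_v)c(t(w_v)),\qquad\phi(z)=6z.$$
Lemma 3 with $w'=1-z$ gives (i) with the factor $\alpha_\kappa$. Property (ii) holds because $w_1=1$. Since $Ac\le6$, property (iii) and the bounds hold with $H=\rho=6$. Taking $u=v$ in (i) shows that $\alpha\le\alpha_\kappa$.

For the converse we may assume $\kappa>1$. Let $p_+=r/2>1/2$ and $p_-=p_+/\kappa<1/2$. Suppose that $t\in[0,1]$ and $e\ge0$ satisfy
$$(1-t)(2p_+-1)\le e(1-p_+),\qquad t(1-2p_-)\le e\,p_-.\tag{11}$$
Solving for $1-t$ and $t$ and adding gives
$$1\le e\Big[\frac{2-r}{2(r-1)}+\frac r{2(\kappa-r)}\Big]=\frac e{\alpha_\kappa-1}.$$
Thus (11) implies $e\ge\alpha_\kappa-1$. Since $L^*(p)=\min(p,1-p)$, Definition 1 at $v=p_+$ gives (11) with $e=\alpha-1$, where $1-t$ is the mean prediction. Hence $\alpha\ge\alpha_\kappa$. □

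## E The Proof of Theorem 4

Let $F_1(w,w')=(w-w')A(w)$ and $F_2(w,w')=F_1(w,w')c(t(w))$. For $\boldsymbol h\in\operatorname{conv}\mathcal F$ and $\boldsymbol f\in\mathcal F$, define
$$\Gamma_{\boldsymbol h,\boldsymbol f}(\boldsymbol x,\bar y)=\sum_jF_1\big(1-h_j(\boldsymbol x),1-f_j(\boldsymbol x)\big)-\frac1\lambda F_2\big(1-h_{\bar y}(\boldsymbol x),1-f_{\bar y}(\boldsymbol x)\big).$$
Lemma 3 gives $R(\hat{\boldsymbol f})-\alpha_\kappa R(\boldsymbol f)\le\mathbb E\Gamma_{\boldsymbol h,\boldsymbol f}$. Stationarity says exactly that the sample mean $\hat{\mathbb E}\Gamma_{\boldsymbol h,\boldsymbol f}$ is at most $\varepsilon$. It remains to bound $S=\sup_{\boldsymbol h,\boldsymbol f}(\mathbb E-\hat{\mathbb E})\Gamma_{\boldsymbol h,\boldsymbol f}$.

We have $F_1=\gamma(w-w')$ for $w\le1/\gamma$, and $F_1=1-w'/w$ otherwise. So $|F_1|\le3$, and its partial derivatives in $w$ and $w'$ are bounded by 9 and 3. Also $|c'|\le2/3$, and $t(w)$ is constant for $w\ge1/\gamma$. So $|F_2|\le6$, and its partial derivatives are bounded by 18 and 6. The Euclidean Lipschitz constants are therefore at most $\sqrt{90}$ and $2\sqrt{90}$.

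The inequality of Maurer [2016] states that, for an $l$-Lipschitz function $F$ of two variables,
$$\mathbb E\sup\sum_i\sigma_iF(w_i,w_i')\le\sqrt2\,l\;\mathbb E\sup\sum_i(\sigma_{i1}w_i+\sigma_{i2}w_i').$$
Rademacher complexity is unchanged by convex hulls and by $g\mapsto1-g$. Symmetrization thus gives
$$\mathbb ES\le4\sqrt{180}\Big(\sum_j\mathfrak R_n(\mathcal G_j)+\frac2\lambda\mathfrak R_n(\bar{\mathcal G})\Big),$$
and $4\sqrt{180}<54$. Finally, $|\Gamma_{\boldsymbol h,\boldsymbol f}|\le3K+6/\lambda$. By McDiarmid's inequality, $S\le\mathbb ES+9(K+1/\lambda)\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta$. □

## F The Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Let $1\le a<\alpha(\mathcal C)$. By compactness, some $\boldsymbol q$ has
$$\min_\tau\max_{P\in\mathcal C:\,\boldsymbol q_P=\boldsymbol q}\big[\mathcal L(\tau,P)-a\min_z\mathcal L(z,P)\big]>0.$$
The bracket is convex in $P$, so the maximum may be restricted to the finitely many vertices of this polytope. On a single instance, they all generate the same training distribution. Taking $\mathcal F$ to be the constant predictors shows that $a$ is not attainable.

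For the upper bound, let $Q=\{\boldsymbol q_P:P\in\mathcal C\}$. For a probability vector $\boldsymbol v$, let $\boldsymbol v'$ be its Euclidean projection onto $Q$. Let $\tau_{\boldsymbol v}$ be the distribution that the definition of $\alpha(\mathcal C)$ provides for $\boldsymbol v'$. For $z\in\mathcal A$, the linear function
$$G(P)=\mathcal L(\tau_{\boldsymbol v},P)-\alpha(\mathcal C)\mathcal L(z,P)$$
has uniformly bounded coefficients and is nonpositive on $\{P\in\mathcal C:\boldsymbol q_P=\boldsymbol v'\}$.

Hoffman's [1952] bound states that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints, with a constant that depends only on the constraint matrix. Hence there is $C_1=C_1(\mathcal C,\mathcal L)$ with
$$G(P)\le C_1\|\boldsymbol q_P-\boldsymbol v'\|\le C_1\|\boldsymbol q_P-\boldsymbol v\|\qquad\text{for all }P\in\mathcal C.$$
That is, $\max_{P\in\mathcal C}\min_{\|\boldsymbol\psi\|\le C_1}[G(P)-\langle\boldsymbol\psi,\boldsymbol q_P-\boldsymbol v\rangle]\le0$. By the minimax theorem, one vector $\boldsymbol\psi_{\boldsymbol v}(z)$ works for all $P$. With $\boldsymbol e_{\bar y}$ the unit vector of $\bar y$, the estimator
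$$\Psi(\boldsymbol v,z,\bar y)=\langle\boldsymbol\psi_{\boldsymbol v}(z),\boldsymbol e_{\bar y}-\boldsymbol v\rangle$$
satisfies (2) with the factor $\alpha(\mathcal C)$, and $|\Psi|\le\sqrt2C_1$.

Now repeat the minimax step of Lemma 4, taking $\boldsymbol v_i$ to be the conditional law of $\bar y_i$ under $\mu$. For each of the at most $\Pi_{\mathcal F}(n)$ restrictions of $\mathcal F$, the sum of the $\Psi$ terms is a martingale with increments bounded by $\sqrt2C_1$. The sub-Gaussian maximal inequality proves Lemma 4 with the constant $W_m=2C_1\sqrt{m\log\Pi_{\mathcal F}(n)}$. Steps (6) and (7), with $C_0=\sqrt2C_1$ and $\epsilon=C_0/20$, complete the proof. □

*Proof of Theorem 6.* By Lemma 1(c) and Theorem 3, predicting label $j$ from $\tau_{\min(1,u_j)}$ and rounding at random shows that $\alpha_{K,s}\le\alpha_\kappa$.

For the lower bounds, let label $K$ be always relevant, and take $p_\pm$ from Appendix D. Fix $J\subseteq\{1,\dots,K-1\}$ with $|J|=s-1$. Under $P$, let $Y=\{K\}$ with probability $p_+$ and $Y=J\cup\{K\}$ otherwise. Its marginal $\boldsymbol q$ has $q_j=p_+/(K-1)$ on $J$, and $q_j\le1/(K-s)$ everywhere.

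The vector $(K-s)\boldsymbol q$ has entries in $[0,1]$ and integer sum $K-s$. It is therefore the mean of a random binary vector with exactly $K-s$ ones. Let $P'$ use that vector as the indicator of the irrelevant set. Then $|Y|=s$ and $\boldsymbol q_{P'}=\boldsymbol q$. Each $j\in J$ is irrelevant with probability $p_+$ under $P$ and $p_-$ under $P'$.

The Bayes risk of $P$ is $|J|(1-p_+)$. Under $P'$, the expected number of relevant labels outside $J\cup\{K\}$ is $|J|p_-$. Predicting $J\cup\{K\}$ shows that the Bayes risk of $P'$ is at most $2|J|p_-$.

Take a randomized prediction that achieves the factor $\alpha_{K,s}$ for $\boldsymbol q$. Let $t$ be its average probability, over $j\in J$, of declaring $j$ irrelevant. Its excess risks under $P$ and $P'$ are at least $|J|(1-t)(2p_+-1)$ and $|J|t(1-2p_-)$. Hence (11) holds with $e=2(\alpha_{K,s}-1)$, which gives $\alpha_{K,s}\ge(1+\alpha_\kappa)/2$.

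If $\kappa\ge4$, then $p_+=1$. All of the first $K-1$ labels are then irrelevant with probability 1 under $P$ and $p_-=1/\kappa$ under $P'$. The Bayes risks are $0$ and $(K-1)p_-$. Averaging $t$ over all these labels gives (11) with $e=\alpha_{K,s}-1$. Thus $\alpha_{K,s}=\alpha_\kappa=\kappa-1$. □
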